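# Implicit Bias and Benign Overfitting of Gradient Flow on Overparametrized Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overparametrized networks are often trained until they fit noisy labels exactly, and they still predict well. Analyses of this behavior in regression usually keep the network close to its linearization, while analyses of feature learning usually take a tiny initialization and stop before the noise is fitted. We remove both restrictions for single-hidden-layer linear networks trained by gradient flow on noisy matrix completion. First, we determine the limit of the flow from an isotropic initialization of any scale above the noise floor, using a number of entries that is nearly linear in the degrees of freedom of the target. Second, we show that at a suitable scale the limit interpolates the noisy entries and has vanishing error on the others. For sparse sampling this error attains the minimax rate up to logarithmic factors, with no regularizer, rank constraint or early stopping. Third, we locate the transition between feature learning and memorization, including its constant.

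## 1 Introduction

A network with more parameters than data can fit its training set in many ways, most of them useless for prediction. A basic problem in the theory of deep learning is to identify the fit that gradient methods select and to explain why it generalizes, even when the labels are noisy.

One explanation applies to networks that behave like linear models (Jacot et al., 2018). For linear regression with a wide single-hidden-layer linear network, Min et al. (2021) show that the imbalance between the layers forces exponential convergence, and that this keeps the limit close to the minimum-norm solution. That solution can tolerate noise (Bartlett et al., 2020). However, it is useless for tasks that require learning features. In matrix completion it predicts zero on every unobserved entry.

A second explanation applies to very small initialization, where factorized models favor low rank (Gunasekar et al., 2017; Li et al., 2018; Ma and Fattahi, 2024). Here features are learned, but the recovery guarantees assume clean labels or stop training before the noise is fitted (Ding et al., 2022).

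Neither explanation covers a network that learns features and is then trained to zero loss on noisy data. The natural place to look is between the two regimes. There, the limit of gradient flow is known for commuting measurements (Woodworth et al., 2020), a condition that matrix completion violates.

This paper describes the intermediate regime for matrix completion. The network splits into a low-rank part, which predicts, and a part supported on the observed entries, which memorizes. The initialization scale determines how the data are shared between them. The contributions are as follows.

1. In Section 3 we compute the trained network up to a non-asymptotic error. If entries are observed with probability $p$ and the initialization has scale $\alpha$, each singular value of the target is shrunk according to a scalar equation with strength $\alpha/p$. For a $\mu$-incoherent $n\times n$ target of rank $r$, it suffices to observe $\mu rn$ entries times a polylogarithmic factor, whatever the condition number.
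2. In Section 4.1 we prove that overfitting is benign at an explicit scale $\alpha$. The rate is minimax optimal, up to logarithms, when $p\le\sqrt{r/n}$.
3. In Section 4.2 we show that, as $p\to0$, a component of strength $\sigma$ is learned precisely when $\alpha$ is below $p\sigma/\log(1/p)$.

### 1.1 Other Related Work

**Implicit bias at finite initialization.** Woodworth et al. (2020) show that, for diagonal networks and commuting measurements, gradient flow selects the interpolant of least hyperbolic entropy. The function $\sinh$ in our formulas has the same origin. Azulay et al. (2021) and Varre et al. (2023) study fully connected linear networks in regression, and Wu and Rebeschini (2021) analyze mirror descent with this entropy for matrix recovery. Gradient flow on a matrix factorization is not a mirror flow in general (Li et al., 2022), and it need not minimize the nuclear norm (Li et al., 2021). Our description therefore relies on the randomness of the sample.

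**Nonconvex matrix completion.** From small initialization, Kim and Chung (2022) treat rank one. Ma and Fattahi (2024) treat positive semidefinite targets with $\tilde O(\kappa^6\mu^4r^9n)$ clean entries, where $\kappa$ is the condition number. Soltanolkotabi et al. (2023) handle asymmetric factorizations under restricted isometry, which entry sampling lacks. Sample sizes linear in the rank were recently reached by specially designed nonconvex algorithms (Cai et al., 2026; Hariri, 2026). None of these results concerns an interpolant of noisy data.

**Benign overfitting.** The splitting of an interpolant into a simple part and a spiky part is a central theme of Bartlett et al. (2021). In sparse regression, minimum $\ell_1$-norm interpolation has only logarithmic rates (Chatterji and Long, 2022; Wang et al., 2022), and a slightly weaker bias does much better (Donhauser et al., 2022). Closest to our result is Zhou and Ge (2023), who obtain near-optimal sparse interpolants by adding a linear term to a diagonal network. In our setting the unmodified network provides that term itself. Zhou et al. (2023) give consistency results for nuclear-norm interpolation with Gaussian measurements, and Frei et al. (2022) treat classification with nonlinear networks. Table 1 compares the closest results.

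| | Task | Initialization | Risk bound for a noisy interpolant |
|---|---|---|---|
| Min et al. (2021) | linear regression | wide, random | through the minimum-norm solution |
| Woodworth et al. (2020) | commuting measurements | any scale | no |
| Ma and Fattahi (2024) | PSD completion | small | no (clean data) |
| Ding et al. (2022) | matrix sensing | small | no (early stopping) |
| Zhou and Ge (2023) | sparse regression, modified model | small | yes |
| **This paper** | matrix completion | any scale above the noise floor | **yes** |

*Table 1: Results on the solution selected by gradient methods in factorized linear models.*

### 1.2 Notation

The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\circ$ is the entrywise product. Put $d=n+m$. For $X\in\mathbb R^{n\times m}$, let
$$\hat X=\begin{bmatrix}0&X\\X^T&0\end{bmatrix},\qquad J=\begin{bmatrix}I_n&0\\0&-I_m\end{bmatrix}.$$
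The *odd part* of a $d\times d$ matrix $X$ is $X^o=(X-JXJ)/2$, and $X$ is *odd* if $X=X^o$. Functions of symmetric matrices are defined spectrally.

## 2 Problem Setup

The target is $M=\sum_{i=1}^r\sigma_iu_iv_i^T\in\mathbb R^{n\times m}$, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$. Let $\nu$ be the largest squared row norm of $[u_1,\dots,u_r]$ and $[v_1,\dots,v_r]$. Then $\nu\ge r/\min\{n,m\}$, and $\mu$-incoherence gives $\nu\le\mu r/\min\{n,m\}$.

Each index pair belongs to $\Omega$ independently with probability $p\le1/2$. The maps $P_\Omega$ and $P_{\Omega^c}$ keep the entries in $\Omega$ and outside $\Omega$, respectively. We observe $Y=M+\Xi$ on $\Omega$. The noise is independent of $\Omega$, and its entries are i.i.d., symmetrically distributed, and satisfy $\mathbb E|\Xi_{ij}|^k\le k!\,s^k$ for all $k\ge1$. This includes Gaussian noise of variance $s^2$ and the clean case $s=0$.

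We train a linear network with weights $U\in\mathbb R^{n\times h}$ and $V\in\mathbb R^{m\times h}$ by gradient flow on $\mathcal L=\frac1{2p}\|P_\Omega(Y-UV^T)\|_F^2$:
$$\dot U=EV,\qquad \dot V=E^TU,\qquad E=p^{-1}P_\Omega(Y-UV^T).\tag{1}$$

Let $W=[U;V]\in\mathbb R^{d\times h}$. Given a scale $\alpha>0$, define
$$\lambda=\alpha/p,\qquad \beta=\lambda-\alpha.$$
We assume throughout that the initialization is nearly isotropic:
$$W(0)W(0)^T=\alpha(I+\Delta),\qquad \|\Delta\|_2\le d^{-4}\min\{\sigma_1/\lambda,\ \lambda/\sigma_1\}.\tag{2}$$

- Orthogonal initialization of $W$ has $\Delta=0$, at every width $h\ge d$.
- Independent $\mathcal N(0,\alpha/h)$ weights satisfy (2) with probability at least $1-2e^{-d/2}$ once $h\ge25d^9\max\{\sigma_1/\lambda,\lambda/\sigma_1\}^2$. Indeed, with that probability all singular values of $W(0)/\sqrt\alpha$ lie within $2\sqrt{d/h}$ of one (Davidson and Szarek, 2001).

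### 2.1 Reparametrization of Gradient Flow

With $G=\hat E$, equation (1) reads $\dot W=GW$. Define $F$ by $\dot F=GF$ and $F(0)=\sqrt\alpha I$, and put $Z=FF^T$. Since $G$ is symmetric and odd, $F^TJF=\alpha J$ at all times. Hence
$$\dot Z=GZ+ZG,\qquad JZJ=\alpha^2Z^{-1},\qquad WW^T=Z+F\Delta F^T.\tag{3}$$

Identify $\Omega$ with its $0/1$ mask. The sampling operator and its fluctuation are
$$\mathcal RX=p^{-1}\hat\Omega\circ X,\qquad \mathcal NX=\mathcal RX-X^o.$$
The matrix $\int_0^tG$ is supported on the mask, so $\mathcal N(2\alpha\int_0^tG)=2\beta\int_0^tG$. We can therefore rewrite $G=\mathcal R(\hat Y-WW^T)$ as
$$G=\hat M-Z^o-2\beta\int_0^tG+N,\tag{4}$$
where
$$N=\mathcal NQ+\mathcal R\hat\Xi-\mathcal R(F\Delta F^T),\qquad Q=\hat M-Z^o+2\alpha\int_0^tG.\tag{5}$$
Outside the mask, $Q$ equals the prediction error $\hat M-Z^o$. We will show that $N$ is small.

## 3 Convergence and Implicit Bias at Finite Initialization

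### 3.1 Warm-up: Scalar Dynamics

Suppose that $N$ is dropped from (4). Then all matrices are functions of $\hat M$. On an eigenvector with eigenvalue $\sigma$ we have $Z=\alpha e^\theta$ and $G=\rho$, where
$$\dot\theta=2\rho,\qquad \rho=\sigma-\alpha\sinh\theta-\beta\theta,\qquad \theta(0)=0.\tag{6}$$
For $\sigma=\sigma_i$, the solution increases to the unique root $\theta_i$ of
$$\alpha(\sinh\theta_i-\theta_i)+\lambda\theta_i=\sigma_i.\tag{7}$$

The network's gain along $u_iv_i^T$ is $\alpha\sinh\theta_i$. The portion $\alpha\theta_i$ of this gain comes from $2\alpha\int G$, which lives on the observed entries. It therefore counts $1/p$ times in the training fit and contributes nothing to prediction. This suggests two deterministic matrices:
$$\bar X=\sum_i\alpha\sinh\theta_i\;u_iv_i^T,\qquad X_{\rm pred}=\sum_i(\sigma_i-\lambda\theta_i)\,u_iv_i^T.$$
The first should approximate the whole network, and the second its unobserved entries.

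### 3.2 Main Results

Convergence follows from the imbalance argument of Min et al. (2021).

**Proposition 1 (Exponential convergence).** *We have $\mathcal L(t)\le e^{-2\lambda t}\mathcal L(0)$. The weights converge, and $X_\infty=U(\infty)V(\infty)^T$ satisfies $P_\Omega X_\infty=P_\Omega Y$.*

*Proof.* The imbalance $D=U^TU-V^TV=W^TJW$ is conserved. On the $n$-dimensional space of vectors $x=W(0)^\dagger[y;0]$, we have $x^TDx=\|W(0)x\|^2\ge\frac\alpha2\|x\|^2$. Since $U^TU\succeq D$, this gives $UU^T\succeq\frac\alpha2I$ at all times. Likewise $VV^T\succeq\frac\alpha2I$. Thus $-\dot{\mathcal L}\ge\alpha\|E\|_F^2=2\lambda\mathcal L$. In particular $\int_0^\infty\|G\|_F<\infty$, so $W$ converges. ∎

The main theorem identifies the interpolant. Define
$$\ell=2+\log\Big(d+\frac{\sigma_1}\lambda\Big),\qquad \delta=\max\Big\{\sqrt{\frac\nu p},\ \frac s\lambda\sqrt{\frac dp}\Big\},\qquad \varepsilon=\sqrt{\frac\nu p}\min\Big\{1,\frac{\sigma_1}\lambda\Big\}+\frac s\lambda\sqrt{\frac dp}.$$

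**Theorem 2 (The trained network).** *There is an absolute constant $C\ge1$ such that, if $\delta\le\ell^{-C}$, then with probability at least $1-d^{-10}$ every initialization satisfying (2) gives*
$$\|X_\infty-\bar X\|_2\le\ell^C\varepsilon\min\{\lambda,\ \alpha+\|\bar X\|_2\},\tag{8}$$
$$\|P_{\Omega^c}(X_\infty-X_{\rm pred})\|_F\le\ell^C\Big(\sqrt r\,\lambda\varepsilon+\sqrt{\min\{n,m\}}\,\alpha\varepsilon^3\Big).\tag{9}$$

The hypothesis has two parts. The first, $p\ge\ell^{2C}\nu$, is the usual sampling requirement up to logarithms. The second, $\alpha\ge\ell^Cs\sqrt{dp}$, is what we mean by being above the noise floor. No lower bound on $\sigma_r$ is needed.

The error in (8) is small relative to the effect being described. From (7), $\|\bar X\|_2\ge p\sigma_1$ and $\|M-\bar X\|_2=\beta\theta_1\ge\min\{\lambda,\sigma_1\}/3$. For clean data, the right side of (8) is therefore at most $3\ell^C\sqrt{\nu/p}$ times the smaller of these two norms.

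### 3.3 Proof of the Main Theorem

We state four lemmas, which are proved in the appendices, and deduce the theorem from them.

Rescaling the data, the weights and time lets us assume $\max\{\sigma_1,\lambda\}=1$. Then
$$p\ge1/d,\qquad \lambda\ge e^{-\ell},\qquad \alpha\ge e^{-2\ell},\qquad \sigma_1/\sqrt d\le\delta\sigma_1\le\varepsilon\le2\delta.\tag{10}$$
In this subsection and the appendices, $a\lesssim b$ means $a\le\ell^cb$ for an absolute constant $c$ that does not depend on $C$. Put
$$t_*=10\ell/\lambda,\qquad g=g(t)=1/(1+t).$$
On $[0,t_*]$ we have $\alpha,\beta\le\lambda\lesssim g$ and $\int_0^{t_*}g\lesssim1$.

For $|\sigma|\le\sigma_1$, let $\theta$ and $\rho$ solve (6), and put $\chi=\alpha\cosh\theta$.

**Lemma 3.** *For $0\le\tau\le t\le t_*$:*

*(a) $|\theta|\le3\ell$, $\chi\le2$, $|\rho|\lesssim g$, and $|\rho+\lambda\theta|\lesssim\sigma_1g$. Moreover, $|\rho|\le|\sigma|e^{-2\lambda t}$ for all $t\ge0$.*

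*(b) $\chi(t)\exp(-\int_\tau^t\chi)\lesssim1/(1+t-\tau)$.*

*(c) $\sup_t|\partial_\sigma\theta|+\int_0^{t_*}|\partial_\sigma\rho|\,dt\lesssim1/(\lambda+|\sigma|)$.*

The operator $\mathcal N$ is large on some low-rank matrices, and the trajectory depends on $\Omega$. We deal with both difficulties by constructing a norm adapted to the sample. Call a matrix *spread* if it equals $B_1B_2^T$, where $B_1$ and $B_2$ have $d$ rows, spectral norm at most one, and squared row norms at most $\delta^2p$. The range of $\hat M$ is spanned by the vectors $[u_i;0]$ and $[0;v_i]$, so $\varphi(\hat M)$ is spread whenever $|\varphi|\le1$ and $\varphi(0)=0$.

**Lemma 4 (Adapted norm).** *Let $\mathfrak A$ be a deterministic set of spread matrices with $\log|\mathfrak A|\lesssim1$. With probability at least $1-d^{-10}$, there is a norm $\|\cdot\|_\Omega$ on $\mathbb R^{d\times d}$ such that, for all matrices $X,X'$ and all $B\in\mathfrak A$:*

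*(a) the norm is submultiplicative and invariant under transposition, and $\|X\|_2\le\|X\|_\Omega\le4d^2\|X\|_F$;*

*(b) $\|I\|_\Omega=1$, $\|J\|_\Omega\le4$, and $\|B\|_\Omega\le4$;*

*(c) $\|\mathcal N(XBX')\|_\Omega\lesssim\delta\|X\|_\Omega\|X'\|_\Omega$;*

*(d) $\|\mathcal NX\|_\Omega\lesssim(p\delta)^{-1}\|X\|_\Omega$;*

*(e) $\|\mathcal R\hat\Xi\|_\Omega\lesssim s\sqrt{d/p}$.*

The linearized flow will split into two-dimensional systems, one for each pair of eigenvalues $\sigma,\tilde\sigma$. Tildes denote quantities evaluated at $\tilde\sigma$. Set
$$\gamma=\tanh\frac{\theta-\tilde\theta}2,\qquad b=(\rho-\tilde\rho)\gamma,\qquad k=\chi+\tilde\chi.$$

**Lemma 5 (Linear stability).** *Let $\Psi(t,\tau)$ be the propagator of*
$$\dot a=-(k+b)a-2\beta z,\qquad \dot z=-ka-2\beta z.\tag{11}$$
*For $0\le\tau\le t\le t_*$, we have $\|\Psi\|_2\lesssim1$ and $\|\partial_\sigma\Psi\|_2\lesssim1/(\lambda+|\sigma|)$.*

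Let $\mu_1>\mu_2>\cdots$ be the distinct eigenvalues of $\hat M$, with spectral projectors $\Pi_i$. Let $\Pi$ project onto the range of $\hat M$. For a function $f(\sigma,\tilde\sigma)$, write
$$f\star X=\sum_{i,j}f(\mu_i,\mu_j)\,\Pi_iX\Pi_j.$$
Evaluate the scalar solution at $\hat M$ to define
$$\Theta=\theta(\hat M,t),\quad R=\rho(\hat M,t),\quad S=\chi(\hat M,t),\quad \bar Z=\alpha e^\Theta,\quad \Gamma(t,\tau)=\exp\Big(-\int_\tau^tS\Big).$$

**Lemma 6.** *The set $\mathfrak A$ can be chosen to contain $\Pi$ and so that the following holds on the event of Lemma 4, for all $0\le\tau\le t\le t_*$. If $f$ is $\gamma$ or an entry of $\Psi(t,\tau)$, then $\|f\star X\|_\Omega\lesssim\|X\|_\Omega$. In addition,*
$$\|R\|_\Omega\lesssim g,\qquad \|R+\lambda\Theta\|_\Omega\lesssim\sigma_1g,\qquad \|\bar ZS^{-1}\|_\Omega+\|\Gamma\|_\Omega\lesssim1,\qquad \|S(t)\Gamma(t,\tau)\|_\Omega\lesssim\frac1{1+t-\tau}.$$

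**Proof of Theorem 2.** We work on the event of Lemmas 4 and 6. Define a second norm by
$$\|X\|_\Pi=\inf\Big\{\sum_j\|X_j\|_\Omega\|X_j'\|_\Omega:\ X=\sum_jX_j\Pi X_j'\Big\}.$$
Multiplying $X$ on either side by $X'$ increases this norm by a factor of at most $\|X'\|_\Omega$. With $\Pi^\perp=I-\Pi$, we also have
$$\|\mathcal NX\|_\Omega\lesssim\delta\|X\|_\Pi,\qquad \|X\|_F\le\sqrt{2r}\,\|X\|_\Pi,\qquad \|X-\Pi^\perp X\Pi^\perp\|_\Pi\lesssim\|X\|_\Omega.\tag{12}$$
We write $O(x)$ and $O_\Pi(x)$ for matrices of norm $\lesssim x$ in $\|\cdot\|_\Omega$ and $\|\cdot\|_\Pi$, respectively.

*Step 1: coordinates.* The equation $L\bar ZL=Z$ has the unique positive definite solution
$$L=\bar Z^{-1/2}(\bar Z^{1/2}Z\bar Z^{1/2})^{1/2}\bar Z^{-1/2}.$$
Both $Z$ and $\bar Z$ satisfy the middle identity in (3), so $(JLJ)^{-1}$ is also a solution. Hence $JLJ=L^{-1}$, and
$$Z=e^A\bar Ze^A,$$
where $A=\log L$ is smooth, symmetric and odd, with $A(0)=0$.

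Put $H=G-R$ and $K=\int_0^tH$. Subtracting $R=\hat M-\bar Z^o-\beta\Theta$ from (4), and using $\Theta=2\int_0^tR$, gives
$$H=-(Z-\bar Z)^o-2\beta K+N,\qquad Q=R+\lambda\Theta-(Z-\bar Z)^o+2\alpha K.\tag{13}$$

Differentiating $Z=e^A\bar Ze^A$ gives $\Lambda\bar Z+\bar Z\Lambda^T=0$, where $\Lambda=e^{-A}Ge^A-R-e^{-A}\frac d{dt}e^A$. In spectral blocks this says $\Lambda_{\rm sym}=\gamma\star\Lambda_{\rm skew}$. The operator $\mathsf a=[A,\cdot\,]$ exchanges symmetric and skew matrices, and
$$e^{-A}Ge^A=e^{-\mathsf a}G,\qquad e^{-A}\frac d{dt}e^A=\frac{1-e^{-\mathsf a}}{\mathsf a}\dot A.$$
Therefore
$$\frac{\sinh\mathsf a}{\mathsf a}\dot A=H+(\cosh\mathsf a-1)G+\gamma\star\Big((\sinh\mathsf a)G-\frac{\cosh\mathsf a-1}{\mathsf a}\dot A\Big).\tag{14}$$

*Step 2: linearization.* Let $\eta=\ell^{c_0}\varepsilon$, and suppose that
$$\|A\|_\Omega+\|K\|_\Omega+(1+t)\big(\|SA\|_\Omega+\|N\|_\Omega\big)\le\eta\tag{15}$$
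on an interval $[0,t_1]\subseteq[0,t_*]$. We will show that the left side is then at most $\ell^{c_1}\varepsilon$, with $c_1$ independent of $c_0$. The constant $C$ is chosen after $c_0$. By (10), we may assume that $\eta$ is smaller than any required fixed power of $1/\ell$, and that
$$\eta^2+\delta\eta+\eta^3/\delta\le\varepsilon.\tag{16}$$

Lemma 6 and (15) show that $\bar ZA$ and $A\bar Z$ are $O(\eta g)$. Expanding the exponentials gives $Z-\bar Z=A\bar Z+\bar ZA+O(\eta^2g)$. Since $A$ is odd and $\bar Z-\bar Z^o=S$,
$$(Z-\bar Z)^o=SA+AS+O(\eta^2g).\tag{17}$$
Now (13) gives $H=O(\eta g)$, and so $G=O(g)$. Equation (14) gives $\|\dot A\|_\Omega\lesssim\eta g+\eta\|\dot A\|_\Omega$, and so $\dot A=O(\eta g)$. Substituting back and using $\gamma\star[A,R]=-b\star A$, we obtain
$$\dot A=H-b\star A+O(\eta^2g).\tag{18}$$

*Step 3: the sampling error.* The matrix $Z_0=\bar Z-\alpha I$ satisfies $Z_0=\Pi Z_0=Z_0\Pi$ and $Z_0A=O(\eta g)$. Hence
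$$Z-\bar Z=\alpha(e^{2A}-I)+(e^A-I)Z_0\Pi e^A+\Pi Z_0(e^A-I)=\alpha(e^{2A}-I)+O_\Pi(\eta g).$$
The odd part of $e^{2A}$ is $\sinh2A=2A+O(\eta^3)$. By (13),
$$Q=R+\lambda\Theta+2\alpha(K-A)+O_\Pi(\eta g)+O(\alpha\eta^3).$$

To estimate $K-A$, multiply (14) on both sides by $\Pi^\perp$. The term containing $\gamma$ vanishes, because $\gamma(0,0)=0$. Since $G=\Pi R+H$, we have $(\cosh\mathsf a-1)G=O_\Pi(\eta^2g)+O(\eta^3g)$. The left side of (14) is $\dot A+O(\eta^3g)$. Thus
$$\Pi^\perp(\dot A-\dot K)\Pi^\perp=O_\Pi(\eta^2g)+O(\eta^3g).$$
Integrating and using the last inequality in (12) gives $K-A=O_\Pi(\eta)+O(\eta^3)$. Consequently
$$Q=R+\lambda\Theta+O_\Pi(\eta g)+O(\alpha\eta^3).\tag{19}$$

Lemma 6 gives $R+\lambda\Theta=\Pi(R+\lambda\Theta)=O_\Pi(\sigma_1g)$. Apply Lemma 4(d) to the last term of (19), and (12) to the others. By (10) and (16),
$$\|\mathcal NQ\|_\Omega\lesssim\delta\sigma_1g+\delta\eta g+\lambda\eta^3/\delta\lesssim\varepsilon g.$$
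Lemma 4(e) gives $\|\mathcal R\hat\Xi\|_\Omega\lesssim\varepsilon\lambda$. Since $\|F\|_2^2=\|Z\|_2\lesssim1$, Lemma 4(a) and (2) give
$$\|\mathcal R(F\Delta F^T)\|_\Omega\lesssim d^{7/2}\|\Delta\|_2\le\sigma_1\lambda/\sqrt d\le\varepsilon\lambda.$$
Altogether $N=O(\varepsilon g)$. At $t=0$ this estimate holds without assuming (15), because $Q(0)=R(0)$.

*Step 4: closing the estimate.* Equations (13), (17) and (18) now read
$$\dot A=-(k+b)\star A-2\beta K+O(\varepsilon g),\qquad \dot K=-k\star A-2\beta K+O(\varepsilon g),$$
with zero initial values. In each spectral block this is a forced version of (11). Variation of constants and Lemma 6 give
$$\|A\|_\Omega+\|K\|_\Omega\lesssim\varepsilon\int_0^{t_*}g\lesssim\varepsilon.$$
It follows that $b\star A$ and $\beta K$ are $O(\varepsilon g)$, so $\dot A=-SA-AS+O(\varepsilon g)$. The propagator of this equation is $X\mapsto\Gamma X\Gamma$. By Lemma 6,
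$$\|SA\|_\Omega\lesssim\varepsilon\int_0^t\frac{d\tau}{(1+t-\tau)(1+\tau)}=\frac{2\varepsilon\log(1+t)}{2+t}\lesssim\varepsilon g.$$
This proves the bound $\ell^{c_1}\varepsilon$. Take $c_0=c_1+1$. By continuity, (15) and all its consequences hold on $[0,t_*]$, with $\eta\lesssim\varepsilon$.

*Step 5: the limit.* At $t=t_*$ we have $g\le\lambda$ and $\|\bar Z\|_2\le\alpha+2\|\bar X\|_2$. Hence
$$\|Z-\bar Z\|_2\lesssim\varepsilon\min\{\lambda,\ \alpha+\|\bar X\|_2\}.$$
Outside the mask, $Q=\hat M-Z^o$, while $R+\lambda\Theta=\hat M-\alpha(\sinh\Theta-\Theta)$. By (19) and (12), the unobserved entries in the upper right block of $Z-\alpha(\sinh\Theta-\Theta)$ have Frobenius norm
$$\lesssim\sqrt r\,\lambda\varepsilon+\sqrt{\min\{n,m\}}\,\alpha\varepsilon^3.$$

It remains to make three replacements, each of which costs $\lesssim\alpha\varepsilon$ in Frobenius norm.

- Replacing $Z(t_*)$ by $W(t_*)W(t_*)^T$ costs $\|F\Delta F^T\|_F\lesssim d^{-3}\varepsilon\lambda\le\alpha\varepsilon$.
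- We have $\|G(0)\|_F\lesssim\sqrt d(\sigma_1+\varepsilon)\lesssim d\varepsilon$. Proposition 1 gives $\int_{t_*}^\infty\|G\|_F\lesssim e^{-10\ell}d\varepsilon/\lambda\le\alpha\varepsilon$. As $\|W(t_*)\|_2\lesssim1$, this bounds the remaining change in $WW^T$.
- By Lemma 3(a), each $\theta$ changes by at most $\sigma_1e^{-20\ell}/\lambda\le\alpha\varepsilon/d$ after $t_*$. This replaces the reference matrices by $\bar X$ and $X_{\rm pred}$.

Both (8) and (9) follow for a sufficiently large absolute $C$. ∎

## 4 Generalization of the Trained Network

### 4.1 Benign Overfitting

Define the prediction error
$$\mathrm{Risk}=\frac1{nm}\|P_{\Omega^c}(X_\infty-M)\|_F^2.$$

**Corollary 7 (Benign overfitting).** *Let $s>0$ and $\ell_0=2+\log(d+\sigma_1/s)$. Take*
$$\alpha=\omega s\sqrt{dp},\qquad\text{where}\quad \ell_0^C\le\omega\le\sqrt{p/\nu}.$$
*With probability at least $1-d^{-10}$, the trained network fits every observed noisy entry exactly and satisfies*
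$$\|X_\infty-M\|_2\le4\ell_0\,\omega s\sqrt{d/p},\qquad \mathrm{Risk}\le256\,s^2\Big(\ell_0^2\omega^2\frac{rd}{pnm}+\ell_0^{2C}\frac p{\omega^4}\Big).$$

*Proof.* Here $\lambda=\omega s\sqrt{d/p}\ge s$, so $\ell\le\ell_0$. Also $\delta=1/\omega$ and $\varepsilon\le2/\omega$, so Theorem 2 applies. Since $\alpha\sinh\theta_1\le\sigma_1$, we have $\theta_1\le3\ell$. Thus $M-\bar X$ and $M-X_{\rm pred}$ have rank $r$ and spectral norm at most $3\ell\lambda$. The first bound follows from (8). From (9),
$$\|P_{\Omega^c}(X_\infty-M)\|_F\le4\ell_0\sqrt r\,\lambda+8\ell_0^C\sqrt{\min\{n,m\}}\,p\lambda/\omega^3.$$
Square this and use $d\min\{n,m\}\le2nm$. ∎

Two choices of $\omega$ are of particular interest.

*Sparse sampling.* If $\ell_0^{2C}\nu\le p\le\sqrt{rd/(nm)}$, then $\omega=\ell_0^C$ gives
$$\mathrm{Risk}\le512\,\ell_0^{2C+2}\;s^2\,\frac{r(n+m)}{pnm}.$$
Apart from the logarithms, this is the noise variance times the ratio of degrees of freedom to sample size. That is the minimax rate for noisy matrix completion (Koltchinskii et al., 2011; Negahban and Wainwright, 2012). The choice of $\alpha$ does not use the rank.

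*Arbitrary sampling rate.* If $\ell_0^{6C}\nu\le p\le1/2$, take $\omega=(p/\nu)^{1/6}$. Since $rd/(nm)\le2\nu$,
$$\mathrm{Risk}\le768\,\ell_0^{2C}\,s^2\,(\nu/p)^{2/3}.$$
Thus the prediction error is $o(s^2)$ once the sample size exceeds $\mu r\max\{n,m\}$ by a sufficiently large polylogarithmic factor.

### 4.2 Transition from Feature Learning to Memorization

**Corollary 8 (Sharp threshold).** *Consider a sequence of problems satisfying the hypotheses of Theorem 2, with $\sigma_1=1$, $p\to0$, and $\alpha=cp/\log(1/p)$ for a fixed $c>0$. Then*
$$\Big\|X_\infty-\sum_i(\sigma_i-c)_+\,u_iv_i^T\Big\|_2\to0\quad\text{in probability}.$$

*Proof.* Since $p\ge1/d$, we have $d\to\infty$. By (8), $\|X_\infty-\bar X\|_2\le2\lambda\to0$ with probability tending to one.

The singular value $x_i$ of $\bar X$ solves $x_i+\beta\operatorname{arsinh}(x_i/\alpha)=\sigma_i$. For each fixed $y\in(0,1)$, the increasing function $\beta\operatorname{arsinh}(x/\alpha)$ tends to $c$ uniformly on $[y,1]$. If $x_i\ge y$, then $x_i=\sigma_i-c+o(1)$. If $x_i<y$, then $\sigma_i\le y+c+o(1)$. In both cases $|x_i-(\sigma_i-c)_+|\le y+o(1)$, uniformly in $i$. Let $y\to0$. ∎

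At this scale the unregularized network performs soft thresholding of the target. For $c>1$ it fits the data and recovers none of the signal.

## 5 Conclusion

For matrix completion, the initialization scale of a wide linear network acts as a regularization parameter of size $\alpha/p$, although the network is trained to zero loss. The isotropic part of the weights, which guarantees exponential convergence, also stores the noise on the observed entries. This yields a formula for the trained network, benign overfitting at a near-minimax rate under sparse sampling, and the location of the feature-learning transition.

The exponent $C$ has not been optimized, and the width required for Gaussian weights is a large polynomial. The theorem does not cover noisy data with $\alpha$ below the noise floor. Results on $\ell_1$ interpolation suggest that the rate deteriorates there, but we have not proved this.

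## Appendix A. Proof of Lemma 4

We bound all short expressions built from $\mathfrak A$ and $\mathcal N$, and then use them as the atoms of a norm. Trace moments were used for iterated sampling operators by Candès and Tao (2010). The evaluation of an index sum as a composition of operators follows an idea of Mingo and Speicher (2012).

Write $\bar\nu=\delta^2p\in[1/d,1]$.

**Lemma A.1.** *Let $B_1,\dots,B_L$ be spread, let $f_0,\dots,f_L:[d]\to[-1,1]$, and fix $z\in[d]$. Partition the positions $\{0,\dots,L\}$ into $v$ classes. Summing over all $x\in[d]^{L+1}$ that are constant on classes and satisfy $x_0=x_L=z$, we have*
$$\Big|\sum_x\prod_{a=0}^Lf_a(x_a)\prod_{a=1}^L[B_a]_{x_{a-1}x_a}\Big|\le\bar\nu^{\,L-v}.$$

*Proof.* Write $B_a=Q_{a-1}P_a^T$ as in the definition of a spread matrix, and put $P_0=Q_L=\sqrt{\bar\nu}\,e_z$. Let $p_{a,x}$ and $q_{a,x}$ be the rows of $P_a$ and $Q_a$, viewed as column vectors. Set $T_a(x)=f_a(x)q_{a,x}p_{a,x}^T$. Then $\bar\nu$ times our sum equals the sum of $T_L(x_L)\cdots T_0(x_0)$ over all $x$ that are constant on classes.

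Give each class with more than one position an auxiliary tensor factor $\mathbb R^d$, which records its index. Associate with position $a$ the following operator, extended by the identity on the other auxiliary factors.

| Place of $a$ in its class | Operator | Norm at most |
|---|---|---|
| only position | $\sum_xT_a(x)$ | $1$ |
| first | $\sum_xT_a(x)\otimes e_x$ | $\sqrt{\bar\nu}$ |
| intermediate | $\sum_xT_a(x)\otimes e_xe_x^T$ | $\bar\nu$ |
| last | $\sum_xT_a(x)\otimes e_x^T$ | $\sqrt{\bar\nu}$ |

The first operator is $Q_a^T\operatorname{diag}(f_a)P_a$. The second bound follows from $\sum_xT_a(x)^TT_a(x)\preceq\bar\nu P_a^TP_a$, and the fourth is analogous. The third operator is block diagonal.

The composition of these operators, in order of position, is exactly the sum above. A class of size $j$ contributes $\bar\nu^{j-1}$ to the product of their norms, for a total of $\bar\nu^{L+1-v}$. ∎

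**Encoding the noise.** Let $j$ be the largest power of two not exceeding $\bar\nu d$. Divide $[d]$ into $j$ groups of size at most $\lceil d/j\rceil$. Let $T\in\mathbb R^{d\times j}$ be the membership matrix divided by $\sqrt{\lceil d/j\rceil}$, and let $H_j$ be a symmetric Hadamard matrix. Then $B_0=TH_jT^T/\sqrt j$ is spread, and all its entries have the same modulus $b_0\ge\frac13\sqrt{\bar\nu/d}$. Define
$$\zeta=s^{-1}\operatorname{sign}(B_0)\circ\mathcal R\hat\Xi,\qquad \mathsf E=\zeta\circ B_0=(b_0/s)\,\mathcal R\hat\Xi,$$
with $\zeta=0$ and $\mathsf E=0$ if $s=0$.

Also write $\mathcal NX=\xi\circ X$. The matrices $\xi$ and $\zeta$ are symmetric and odd. Because the noise is symmetrically distributed, the pairs $(\xi_{xy},\zeta_{xy})$ with $x\le n<y$ are i.i.d. and centered.

**Words.** Enlarge $\mathfrak A$ so that it is closed under transposition and contains the spread matrices $\bar\nu e_xe_y^T$. A *word* is a possibly empty product of factors of the following kinds:

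- a *letter* $B\in\mathfrak A$, or $J$;
- an *anchored* factor, which is either $\mathsf E$ or $\mathcal N(wBw')$ with $w,w'$ words and $B\in\mathfrak A$;
- a *free* factor $p\mathcal N(w)$, with $w$ a word.

The length $|w|$ counts all letters and all symbols $J,\mathsf E,\mathcal N,p\mathcal N$ in $w$. Let $a(w)$ and $f(w)$ count its anchored and free factors at all levels of nesting. The transpose of a word is a word with the same three counts.

**Lemma A.2.** *If a word $w$ has $a$ anchored and $f$ free factors, and $k=a+f\ge1$, then*
$$|\mathbb E\operatorname{tr}w|\le d^2(4k^4)^k\,\delta^{\,a-f}.$$

*Proof.* List the letters of $w$ from left to right as $B_1,\dots,B_L$, including one $B_0$ for each $\mathsf E$. Expand the trace over indices $x_0,\dots,x_L$ with $x_0=x_L$. Each $J$ contributes a sign at one position. Each anchored or free factor contributes an entry of $\xi$, $\zeta$ or $p\xi$, indexed by the two positions that delimit it. Call this pair of positions a *chord*.

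The anchored chords form a forest on $\{0,\dots,L\}$. To see this, suppose that they contain a cycle, and choose a chord of the cycle whose factor is not nested in another factor of the cycle. Its anchoring letter is spanned by no other chord of the cycle. The cycle would then cross that letter exactly once, which is impossible. The forest therefore has $L+1-a$ components.

Expand the expectation in joint cumulants, as a sum over partitions of the $k$ chords into blocks. A block contributes only if it has at least two chords and all of them refer to the same pair $x\le n<y$. In that case its cumulant does not depend on the pair.

Any product of $j\ge1$ variables chosen from $p\xi_{xy}$ and $p\zeta_{xy}$ has absolute mean at most $2p\,j!$. By the formula for cumulants in terms of moments, a block of $j$ chords, $i$ of them anchored, has cumulant of modulus at most $2j^{3j}p^{1-i}$.

For each chord, specify which end carries the index in $[n]$. There are $2^k$ choices. Given this choice and the partition, the constraints identify some positions and restrict some indices to $[n]$ or its complement. Lemma A.1 applies to the resulting sum.

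Let $v$ be the number of classes of positions, and let $u$ be the number of blocks containing an anchored chord. After identification, the anchored chords form a graph on $v$ vertices with at most $u$ distinct edges and at most $L+1-a$ components. Hence $v\le L+1-a+u$. The index sum, including the sum over $x_0$, is thus at most $d\bar\nu^{\,a-u-1}\le d^2\bar\nu^{\,a-u}$.

The powers of $p$ in the cumulants multiply to at most $p^{u-a}$. Since each block has at least two chords, $2u\le a+f$, and so
$$(\bar\nu/p)^{a-u}=\delta^{2(a-u)}\le\delta^{a-f}.$$
There are at most $k^k$ partitions and $2^k$ choices of ends, and the numerical factors in the cumulants multiply to at most $2^kk^{3k}$. This proves the bound. ∎

**Construction of the norm.** Let
$$L_0=\lceil\log_2(4d^3)\rceil,\qquad q=\big\lceil\log_2\big(2d^6(|\mathfrak A|+6)\big)\big\rceil,\qquad \vartheta=4\big(2q(2L_0+2)\big)^4.$$
Then $\vartheta\lesssim1$. Give each word the weight
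$$\operatorname{wt}(w)=4^{|w|}(\vartheta\delta)^{a(w)}(\vartheta/\delta)^{f(w)}.$$
For $|w|\le2L_0+2$, Lemma A.2 applied to $(ww^T)^q$ and Markov's inequality give
$$\mathbb P\big(\|w\|_2>2^{-|w|}\operatorname{wt}(w)\big)\le d^2\,2^{-2q|w|}.$$
This also holds for words without random factors, which are contractions.

A word of length $j$ can be written with at most $2j$ characters, including closing brackets, so there are at most $(|\mathfrak A|+6)^{2j}$ such words. By a union bound, with probability at least $1-d^{-10}$,
$$\|w\|_2\le2^{-|w|}\operatorname{wt}(w)\qquad\text{whenever }|w|\le2L_0+2.\tag{A.1}$$

On this event define
$$\|X\|_\Omega=\min\Big\{\sum_w|c_w|\operatorname{wt}(w):\ X=\sum_{|w|\le L_0}c_ww\Big\}.$$
By (A.1), $\|X\|_2\le\|X\|_\Omega$. Expanding $X$ in the letters $\bar\nu e_xe_y^T$ gives $\|X\|_\Omega\le4d^2\|X\|_F$. Invariance under transposition and part (b) are immediate.

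We claim that $\|w\|_\Omega\le\operatorname{wt}(w)$ for all $|w|\le2L_0+2$. For $|w|\le L_0$ this follows from the definition. For longer words,
$$\|w\|_\Omega\le4d^3\|w\|_2\le4d^3\,2^{-L_0}\operatorname{wt}(w)\le\operatorname{wt}(w).$$
Apply the claim to $ww'$, $\mathcal N(wBw')$ and $p\mathcal N(w)$, with $|w|,|w'|\le L_0$, and extend linearly. This gives submultiplicativity, part (c) with constant $16\vartheta$, and part (d) with constant $4\vartheta$. Finally,
$$\|\mathcal R\hat\Xi\|_\Omega=(s/b_0)\|\mathsf E\|_\Omega\le3s\sqrt{d/\bar\nu}\cdot4\vartheta\delta=12\vartheta s\sqrt{d/p},$$
which is part (e). ∎

## Appendix B. Proofs of Lemmas 3, 5 and 6

**Proof of Lemma 3.** The functions $\theta$ and $\rho$ are odd in $\sigma$, so take $\sigma\ge0$.

(a) Equation (6) gives $\dot\rho=-2(\chi+\beta)\rho$. Thus $\rho$ decreases and $0\le\rho\le\sigma e^{-2\lambda t}$, while $\theta$ is increasing and concave in $t$. From $\alpha\sinh\theta\le1$ and (10), we get $\theta\le3\ell$ and $\chi\le2$. Concavity gives $\rho\le\min\{1,\theta/(2t)\}\lesssim g$.

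If $\sigma_1=1$, these bounds and $\lambda\lesssim g$ give $\rho+\lambda\theta\lesssim g$. Otherwise $\lambda=1$, so $1\lesssim g$, and $\rho+\lambda\theta=\sigma-\alpha(\sinh\theta-\theta)\le\sigma_1$.

(b) By concavity, $\theta$ changes by at most one on the final fraction $1/(3\ell)$ of $[\tau,t]$. On that part, $\chi\ge\chi(t)/e$. Hence $\int_\tau^t\chi\ge\chi(t)(t-\tau)/(3e\ell)$. Together with $\chi\le2$, this proves the claim.

(c) The derivative $\psi=\partial_\sigma\theta$ solves $\dot\psi=2-2(\chi+\beta)\psi$ with $\psi(0)=0$. Thus $0\le\psi\le1/\lambda$. Moreover,
$$\frac d{dt}(\theta-\sigma\psi)=-2(\chi+\beta)(\theta-\sigma\psi)+2\alpha(\theta\cosh\theta-\sinh\theta).$$
The last term is nonnegative, so $\sigma\psi\le\theta$. This gives $\psi\lesssim1/(\lambda+\sigma)$.

Finally, $\ddot\psi+2(\chi+\beta)\dot\psi=-2\dot\chi\psi\le0$, so $\dot\psi$ changes sign at most once. Hence $\int|\partial_\sigma\rho|=\frac12\int|\dot\psi|\le\sup\psi$. ∎

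**Proof of Lemma 5.** With $y=-z$, system (11) becomes
$$\dot a=-(k+b)a+2\beta y,\qquad \dot y=ka-2\beta y.\tag{B.1}$$
Its off-diagonal coefficients are nonnegative, so it preserves the componentwise order. It therefore suffices to bound nonnegative solutions. Their mass $a+y$ satisfies
$$\frac d{dt}(a+y)=-ba,\qquad\text{and}\qquad \int|b|\le\int(|\rho|+|\tilde\rho|)\lesssim1.$$

The coefficients are unchanged when $\sigma$ and $\tilde\sigma$ are swapped or both negated, so assume $\sigma\ge|\tilde\sigma|$. Put $x=(\theta-\tilde\theta)/2\ge0$, so that $b=\dot x\tanh x$. If $\tilde\sigma\le0$ or $\tilde\sigma=\sigma$, then $b\ge0$ and the mass does not increase.

Suppose that $0<\tilde\sigma<\sigma$. Then (B.1) has the explicit solution
$$a_*=\tanh x,\qquad y_*=\frac{\sigma-\tilde\sigma}{2\beta}-x.$$
Indeed, $ka_*=\alpha(\sinh\theta-\sinh\tilde\theta)$, so $2\beta y_*-ka_*=\rho-\tilde\rho=\dot x$, and both equations follow. This solution is nonnegative at time zero and hence at all times.

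Since $\chi\ge\tilde\chi$, the ratio $\rho/\tilde\rho$ decreases. Thus there is $t_0\in(0,\infty]$ such that $\dot x\ge0$ before $t_0$ and $\dot x\le0$ after it. Let $t_1$ be the first time at or after $t_0$ at which $y_*\ge a_*$, or $\infty$ if there is none.

- On $[0,t_0]$ we have $b\ge0$, so the mass does not increase.
- On $[t_0,t_1)$ we have $0\le y_*<a_*\le1$ and $-b\le-\dot x=\dot y_*$. The mass grows by a factor of at most $e$.
- After $t_1$, the positive function $a_*$ decreases and $y_*$ increases, so $y_*\ge a_*$. A nonnegative solution of mass one at a time $\tau\ge t_1$ is therefore dominated by $(a_*,y_*)/a_*(\tau)$. Thus $a\le1$ from then on, and the mass stays below $1+\int|b|$.

Composing the three bounds gives $\|\Psi\|_2\lesssim1$.

For the derivative, let $(a,z)$ solve (11) with a fixed unit initial vector at time $\tau$. Almost everywhere,
$$\frac d{dt}|a|\le-k|a|+|b||a|+2\beta|z|.$$
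Since $\beta t_*\lesssim1$, integration gives $\int_\tau^tk|a|\lesssim1$. The pair $\partial_\sigma(a,z)$ solves (11) with zero initial value and a forcing of size at most $2(|\partial_\sigma k|+|\partial_\sigma b|)|a|$. Here
$$|\partial_\sigma k|\le k|\partial_\sigma\theta|,\qquad |\partial_\sigma b|\le|\partial_\sigma\rho|+(|\rho|+|\tilde\rho|)|\partial_\sigma\theta|.$$
By Lemma 3(c), the time integral of the forcing is $\lesssim1/(\lambda+|\sigma|)$. The bound on $\Psi$ completes the proof. ∎

**Proof of Lemma 6.** If $|\varphi|\le1$, then $\varphi(\hat M)=\varphi(0)I+2B$ with $B$ spread. Putting $B$ in $\mathfrak A$ ensures $\|\varphi(\hat M)\|_\Omega\le9$.

For a function of two variables, define
$$\operatorname{var}(f)=\sup|f|+\int_{-\sigma_1}^{\sigma_1}\sup_{\tilde\sigma}|\partial_\sigma f|\,d\sigma.$$
Summation by parts gives
$$f\star X=\sum_i(\Pi_1+\dots+\Pi_i)\,X\,f_i(\hat M),\qquad f_i=f(\mu_i,\cdot)-f(\mu_{i+1},\cdot),$$
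where the subtracted term is omitted for the last $i$. We have $\sum_i\sup|f_i|\le\operatorname{var}(f)$. Adding at most $2d$ letters to $\mathfrak A$ therefore ensures
$$\|f\star X\|_\Omega\le81\operatorname{var}(f)\,\|X\|_\Omega.$$

We apply this to $\gamma$, to the four entries of $\Psi(t,\tau)$, and to the following functions of $\tilde\sigma$ alone:
$$(1+t)\tilde\rho,\qquad \frac{(1+t)(\tilde\rho+\lambda\tilde\theta)}{\sigma_1},\qquad \frac{e^{\tilde\theta}}{\cosh\tilde\theta},\qquad e^{-\int_\tau^t\tilde\chi},\qquad (1+t-\tau)\,\tilde\chi(t)\,e^{-\int_\tau^t\tilde\chi}.$$
Each has $\operatorname{var}(f)\lesssim1$, by Lemmas 3 and 5 and the bound $\int_{-1}^1(\lambda+|\sigma|)^{-1}d\sigma\lesssim1$. For the five displayed functions, taking $X=I$ gives the required matrix bounds.

It remains to cover all times with finitely many letters. By (6) and (11), these functions are Lipschitz in $(\tau,t)$ with constant at most $e^{c\ell}$, for an absolute $c$. Hence there is a grid of at most $e^{c'\ell}$ pairs $(\tau,t)$, with $c'$ absolute, such that each function $f$ is uniformly within $d^{-3}$ of its counterpart $f'$ at a grid point. Let $\mathfrak A$ consist of $\Pi$ and the letters needed at the grid points. This set is deterministic, and $\log|\mathfrak A|\lesssim1$. By Lemma 4(a),
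$$\|(f-f')\star X\|_\Omega\le4d^2\cdot d^{-3}\|X\|_F\le4\|X\|_\Omega,$$
so the bounds extend to all $0\le\tau\le t\le t_*$. ∎
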